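# The Price of an Unknown Number of Clusters in Clustered Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the clustered bandit model of Bui, Johari and Mannor, each user has one of $N$ equally likely types and is served $\tau$ times. They take $N$ as known and leave its online identification open. We determine the cost of this identification among uniformly good policies, as $\tau\to\infty$, for every fixed set of types with Bernoulli means in $(0,1)$ and unique best arms.

When users come one after another, the optimal regret of user $u$ is $(c(\lambda_u)+o(1))\ln\tau$, where $\lambda_u=(1-u\ln(1+1/N)/\ln\tau)_+$. The function $c$ is given by linear programs, and it joins the Lai–Robbins constant to the constant for a known parameter set. One policy attains this curve on all instances. Summing over users gives an unavoidable overhead $\Gamma\ln^2\tau$, with an explicit $\Gamma>0$. This term remains if $N$ is known to within one, and disappears if $N$ is known exactly.

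## I. INTRODUCTION

A service that faces many users can treat each of them as a separate bandit problem. It then pays regret of order $\ln\tau$ for every user who is served $\tau$ times [2]. If the users fall into a few *types*, experience with early users should lower this cost for later ones.

Bui, Johari and Mannor [1] formalized this idea as *clustered bandits*. When the reward vectors of the types are known, their UCB-KT algorithm has bounded regret on any type whose best arm distinguishes it from all types with a different best arm. When the vectors are unknown, they estimate them from *pilot* users. Their Theorem 3 bounds the total regret by a learning overhead, which is linear in $\tau$, plus a known-types regret for each remaining user. Their experiments suggest that clustering continuously is better than clustering once. Throughout, the number $N$ of types is an input, and finding it online is posed as an open direction.

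The difficulty with an unknown $N$ is that a new type can imitate an old one. It may have the same mean on the old type's best arm, and a larger mean on some other arm. A decision maker who only exploits will never notice it, and will lose order $\tau$ on each such user. If $N$ is known, the danger ends once $N$ types have been seen. Otherwise it only fades as more users pass without a new type appearing.

We measure this effect exactly, for a fixed population and $\tau\to\infty$. *First*, we prove a lower bound on the regret of each individual user under any uniformly good policy. It implies that the overhead in a bound of the kind in [1, Theorem 3] is at least $(\Gamma-o(1))\ln^2\tau$. *Second*, we give a policy that matches the bound user by user, and we show that the $\ln^2\tau$ term disappears when $N$ is known. *Third*, we draw two consequences for instances on which known types allow bounded regret. Clustering at $r$ scheduled times instead of continuously multiplies $\Gamma$ by exactly $1+1/r$. And if users take turns, doubling their number can lower the optimal *total* regret from order $\ln^2\tau$ to $o(\ln^2\tau)$.

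## II. PROBLEM FORMULATION

There are $K\ge2$ arms with Bernoulli rewards. We identify a type with its vector of means $x\in(0,1)^K$, and assume that it has a unique best arm $a_x^*$. Write $x^*=x(a_x^*)$ and $\Delta_x(a)=x^*-x(a)$.

A *population* is a distribution $\mu$ on a finite set $\Theta$ of types, with $N=|\Theta|$. Fix $\kappa\in(0,1]$, and call $\mu$ *admissible* if $\mu(x)\ge\kappa/N$ for all $x\in\Theta$. The case $\kappa=1$ is the uniform model of [1, Section VI]. Put

$$\rho_n=-\ln\Big(1-\frac{\kappa}{n+1}\Big),\qquad \rho=\rho_N .$$

For $\kappa=1$ this gives $\rho=\ln(1+1/N)$.

There are $M$ users, whose types are drawn independently from $\mu$. Each visits $\tau$ times, and one arm is pulled per visit. A policy sees the user's identity and the reward. It may know $K,\kappa,\tau,M$ and the order of visits, but it does not know $\mu$ or $N$. We consider two orders, and let $k_u$ be the number of users who have appeared by the time user $u$ leaves.

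- In the *sequential* order of [1], each user finishes before the next one starts, and $k_u=u$.
- In the *round-robin* order, the users take turns, and $k_u=M$.

Let $R_u(x)$ be the expected sum of the gaps $\Delta_x(a)$ over the pulls made for user $u$, given that its type is $x$. Then

$$R_u^\mu=\sum_x\mu(x)R_u(x),\qquad \mathbb E[\mathsf{Reg}]=\sum_{u=1}^M R_u^\mu .$$

We let $\tau\to\infty$ with $\mu$ fixed and $M=M(\tau)$, and write $L=\ln\tau$. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\mu$, $\kappa$ and the policy, but are uniform in $u$.

A policy is *uniformly good* if $\max_uR_u^\mu=o(\tau^\alpha)$ for every $\alpha>0$ and every admissible $\mu$. When $M=\tau^{o(1)}$, this is the usual requirement [2] that the total regret be subpolynomial in the horizon.

Let $d$ be the Bernoulli Kullback–Leibler divergence. As in [1], let

$$B(x)=\{z\in\Theta: z(a_x^*)=x^*,\ a_z^*\ne a_x^*\}.$$

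For $\lambda\in[0,1]$, define $c_x(\lambda)$ as the minimum of $\sum_{a\ne a_x^*}n_a\Delta_x(a)$ over vectors $n\ge0$ such that

$$n_a\,d(x(a),x^*)\ge\lambda\quad\text{for all }a\ne a_x^*,\tag{1}$$

$$\sum_{a\neq a_x^*} n_a\,d(x(a),z(a))\ge1\quad\text{for all }z\in B(x).\tag{2}$$

Let $c(\lambda)=\sum_x\mu(x)c_x(\lambda)$.

The value $c_x(0)$ is the constant of Agrawal, Teneketzis and Anantharam [3] for a known parameter set, which appears as (1) in [1]. Every $z\in B(x)$ has an arm with mean above $x^*$. Hence the vector $n^\circ_a=1/d(x(a),x^*)$ satisfies (2) strictly. It follows that $c_x(1)$ is the Lai–Robbins constant, and that $c_x(0)<c_x(1)$.

Adding a multiple of $n^\circ$ to a feasible vector shows that $0\le c_x(\lambda')-c_x(\lambda)\le(\lambda'-\lambda)c_x(1)$ for $\lambda\le\lambda'$. If $B(x)$ is empty, then $c_x(\lambda)=\lambda c_x(1)$.

*A. Discussion of existing results*

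Azar, Lazaric and Brunskill [5] and Kwon et al. [8] learn a finite set of types from sequential users, with the number of types given. Maillard and Mannor [6] and Ariu et al. [7] prove instance-dependent bounds for clustered users, in which exploration costs a single logarithm.

For randomly arriving users, the minimax regret over $T$ rounds is $\tilde\Theta(\sqrt{N(M+K)T})$, by Lee et al. [9] and Lu and Zhang [10]. At that scale, overestimating $N$ by one affects only constants. Gentile, Li and Zappella [11] allow an unknown number of clusters in a linear model with random features, and obtain square-root bounds.

The closest question is the online coupon-collector problem of Brunskill and Li [12]. There a learner decides whether to probe each task for novelty, at costs that are fixed in advance. Here the amount of probing is itself a decision, and we find its optimal value for each user. To our knowledge, neither this curve nor a separation between known and unknown $N$ has been obtained before. The $\ln^2$ Bayes risk of Lai [14] has a different cause: it comes from averaging over small gaps, whereas our gaps are fixed.

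*B. Our approach*

If there is one extra type of the smallest admissible frequency, then $k$ users all miss it with probability $e^{-\rho k}$. Such probabilities underlie classical stopping rules for finding the size of a population [13]. In our problem they mean that the other users supply $\rho k$ of the $\ln\tau$ units of evidence needed against an imitator. The current user must supply the rest, which is the fraction

$$\lambda_u=\big(1-\rho k_u/L\big)_+ .$$

The lower bound combines this observation with the change of measure of [2], [4]. For the upper bound, we show that short, noisy probes recover the full exponent $\rho$, simultaneously for all $N$.

From now on, distances between vectors are in the maximum norm, and

$$\delta=L^{-1/8},\qquad h=\lceil\sqrt L\rceil,\qquad \eta=2Ke^{-2h\delta^2}.$$

Consider $K$ empirical means, each based on a fixed number of at least $h$ pulls. By Hoeffding's inequality, they are all within $\delta$ of the true means except with probability at most $\eta$. Note that $\eta$ vanishes faster than any power of $1/L$.

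## III. DETOUR: ONE USER AND A PARTLY TRUSTED PARAMETER SET

Suppose that a single user comes with *advice* $(S,\ell)$. Here $S\subseteq[0,1]^K$ is a set of plausible vectors, and the *level* $\ell\in[0,L]$ is the evidence required against vectors outside $S$. Put $\beta(z)=L$ for $z\in S$, and $\beta(z)=\ell$ otherwise. Let

$$W_a=\{z(a): z\in S,\ z(a)<\max_b z(b)\}.$$

These are the plausible means of arm $a$ when it is not optimal. The distance to an empty set is taken to be infinite.

The routine **Serve**$(S,\ell)$ has three steps. Each uses fresh pulls, and the routine is cut off when the user leaves.

1. *Try.* Skip this step unless $\ell=0$. For rounds $j=1,\dots,J=\lceil L^{1/4}\rceil$, try each arm $a$ in turn. A trial pulls $a$ until the first $n\ge j$ at which the mean of the trial's $n$ rewards is within $n^{-1/4}$ of $W_a$.

2. *Plan.* Pull each arm $h$ times. Let $\hat x$ be the vector of empirical means and $\hat a$ a best arm of $\hat x$. Put $I_a=[\hat x(a)-2\delta,\hat x(a)+2\delta]\cap[0,1]$ and $d_a(q)=\min_{p\in I_a}d(p,q)$. Choose integers $h\le t_a\le\lceil L^2\rceil$ that minimize $\sum_at_a(\hat x(\hat a)-\hat x(a))$ subject to
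$$\sum_a t_a\,d_a(z(a))\ge\beta(z)\quad\text{for all }z\in(0,1)^K\text{ with }z(\hat a)<\max_bz(b).\tag{3}$$

3. *Verify.* Pull each arm $a$ another $t_a$ times. If each new empirical mean lies in its interval $I_a$, commit to $\hat a$. Otherwise, or if (3) was infeasible, run UCB1 [17].

Step 1 is in the spirit of the bounded-regret policies of [1], [16]. Steps 2 and 3 follow the estimate, verify and fall back pattern of Lattimore and Szepesvári [15].

*Theorem 1 (Upper bound for Serve):* Fix $\Theta$ and $x\in\Theta$. Let $V$ be the expected regret of Serve$(S,\ell)$ on type $x$ over at most $\tau$ visits. The following hold uniformly in $S$ and $\ell$.

- (a) $V\le O(L^2)+\tau e^{-\ell}\,\mathbf 1\{x\notin S\}$.
- (b) If $x\in S$, $\ell=0$ and $\operatorname{dist}(x^*,W_{a_x^*})\ge g$ for some $g\in(0,1]$, then $V=O(g^{-32})$, uniformly in $g$.
- (c) Let $\varepsilon=\varepsilon(\tau)\to0$. If $x\in S$ and every point of $S$ is within $\varepsilon$ of $\Theta$, then $V\le(c_x(\ell/L)+o(1))L$. If in addition $\ell=0$ and $B(x)$ is empty, then $V=O(1)$.

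Appendix A contains the proof.

## IV. AN ALGORITHM FOR AN UNKNOWN NUMBER OF CLUSTERS

The policy **Taper** keeps a list of *probes*. A probe is the vector of empirical means obtained by pulling each arm $h$ times for one user. The first $k$ probes determine advice $(S_k,\ell_k)$ as follows.

For $k<h$, let $S_k=[0,1]^K$ and $\ell_k=L$. For $k\ge h$, choose a smallest set of centers in $[0,1]^K$ such that at least $(1-\delta)k$ of the probes are within $\delta$ of a center. Let $\hat N_k$ be the number of centers, and set

$$S_k=\{z\in[0,1]^K:\ z\text{ is within }2\delta\text{ of a center}\},\qquad \ell_k=\Big(L-k\big(\rho_{\hat N_k}-\sqrt\delta\big)_+\Big)_+ .$$

The advice is updated whenever a probe is completed. It is frozen as soon as its level is zero.

A user who arrives after the freeze is handled by Serve with the frozen advice. Any other user spends its first $Kh$ visits on a probe. It is then handled by Serve, with the advice in force at its next visit.

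The policy uses only $K$, $\kappa$ and $\tau$. We make no claim about its running time.

## V. THEORETICAL ANALYSIS

Our two main results identify the optimal regret of every user.

*Theorem 2 (Lower bound):* In either order, every uniformly good policy satisfies

$$R_u(x)\ge\big(c_x(\lambda_u)-o(1)\big)L$$

for every admissible population, every $x\in\Theta$ and every user $u$. It suffices that the policy be uniformly good on $\mu$ and on the admissible populations that consist of $\Theta$ and one more type.

*Theorem 3 (Upper bound for Taper):* In either order, Taper satisfies

$$R_u(x)\le\big(c_x(\lambda_u)+o(1)\big)L$$

for every admissible population, every $x\in\Theta$ and every user $u$. In particular, it is uniformly good. In the sequential order, if $B(x)$ is empty, then $R_u(x)=O(1)$ for all $u>M^*$, where $M^*=\lceil L/(\rho-\sqrt\delta)\rceil=(1+o(1))L/\rho$.

The proofs are in Appendices B and C. In the language of [1], the right number of pilot users is asymptotically $\ln\tau/\ln(1+1/N)$, and their exploration should decline gradually.

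Some knowledge of the frequencies is needed for this decline. If a policy is uniformly good on all finite populations, then Theorem 2 applies with every small $\kappa$. Hence every user with $k_u=O(L)$ pays the full Lai–Robbins constant.

We now sum over users. Let $R^*$ be the least expected regret on one user when $\mu$ is known, and define

$$\Gamma=\frac1\rho\int_0^1\big(c(\lambda)-c(0)\big)\,d\lambda .$$

This constant is positive for every population, because $c$ is continuous and nondecreasing with $c(0)<c(1)$.

*Corollary 1 (The overhead):* Consider the sequential order with $M\ge L/\rho$. Every uniformly good policy has

$$\mathbb E[\mathsf{Reg}]\ge MR^*+(\Gamma-o(1))L^2,$$

and Taper attains this bound when $M=O(L)$. If all sets $B(x)$ are empty, then $\Gamma=c(1)/(2\rho)$, and Taper has $\mathbb E[\mathsf{Reg}]\le(\Gamma+o(1))L^2+O(M)$ for every $M$.

For example, the two types in the experiment of [1, Section V] have $c(1)\approx14.7$ and $\rho=\ln1.5$. Thus $\Gamma\approx18.1$.

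The next result compares the two approaches of [1]. In the sequential order, say that a policy *clusters $r$ times* if there are deterministic indices $0=m_0\le m_1\le\dots\le m_r$ with the following property. Apart from its own observations, user $u$ is served using only those of users $1,\dots,m_i$, where $m_i$ is the largest index below $u$. The explore, cluster and exploit schemes of [1] have this form with $r=1$.

*Corollary 2 (The value of clustering again):* Fix $r\ge1$. Suppose that all sets $B(x)$ are empty and that $2L/\rho\le M=o(L^2)$. Every uniformly good policy that clusters $r$ times has

$$\mathbb E[\mathsf{Reg}]\ge\big(1+1/r-o(1)\big)\Gamma L^2 .$$

For each $N$, some uniformly good policy that clusters $r$ times attains this bound on all such populations with $N$ types.

*Corollary 3 (More users can cost less):* Consider the round-robin order with $M=(s+o(1))L/\rho$ for a fixed $s>0$. If all sets $B(x)$ are empty, then the optimal total regret among uniformly good policies is

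$$\big(2s(1-s)_++o(1)\big)\Gamma L^2 .$$

Appendix D proves the three corollaries. Finally, we confirm that the $\ln^2\tau$ term is caused by uncertainty about $N$, and not by uncertainty about the reward vectors.

*Theorem 4 (Known number of clusters):* Consider the sequential order. There is a policy that uses only $K$, $\tau$ and $N$, is uniformly good on populations with exactly $N$ types, and satisfies on each of them

$$\mathbb E[\mathsf{Reg}]\le M\big(c(0)+o(1)\big)L+O(L\ln^4L).$$

If all sets $B(x)$ are empty, then $\mathbb E[\mathsf{Reg}]=O(M+L)$.

The proof is in Appendix E. For instance, suppose that all sets $B(x)$ are empty and $M=\lceil L/\rho\rceil$. The optimal regret is then of order $\ln\tau$ if the number of types is known, since the first user already costs that much [2]. It is of order $\ln^2\tau$ if the number is only known to be $N$ or $N+1$.

## APPENDIX

Throughout the appendix, $\tau$ is sufficiently large.

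### A. Proof of Theorem 1

Cutting the routine off can only lower its regret. We use the fact that UCB1 has regret at most $\sum_{a\ne a_x^*}8L/\Delta_x(a)+5K=O(L)$ over $\tau$ pulls [17, Theorem 1]. Write $a^*=a_x^*$.

*Part (a).* Suppose that $x\in S$ and $a\ne a^*$. Then $x(a)\in W_a$. By Hoeffding's inequality, a trial of $a$ in round $j$ continues past pull $n\ge j$ with probability at most $2e^{-2\sqrt n}$. Its expected length is therefore at most $j+1$. Trials of $a^*$ cost nothing. So round $j$ costs at most $K(j+1)$, and Step 1 costs $O(\sqrt L)$.

If $x\notin S$ and Step 1 is run, then $\ell=0$ and (a) is trivial.

The sampling in Steps 2 and 3 costs $O(L^2)$, and UCB1 costs $O(L)$. Condition on the outcome of Step 2, and suppose that $\hat a\ne a^*$. By the Chernoff bound and (3) with $z=x$, the routine commits with probability at most

$$\exp\Big(-\sum_at_a\,d_a(x(a))\Big)\le e^{-\beta(x)}.$$

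Wrong commitments therefore cost at most $\tau e^{-\beta(x)}$. This is $1$ if $x\in S$, and $\tau e^{-\ell}$ otherwise.

*Part (b).* Let $j_0=\lceil16g^{-4}\rceil$. In a round $j\ge j_0$, the trial of $a^*$ can end only if its empirical mean deviates from $x^*$ by at least $g/2$ at some $n\ge j$. This has probability at most

$$\sum_{n\ge j_0}2e^{-ng^2/2}\le 8g^{-2}e^{-8g^{-2}}\le\tfrac12 .$$

So round $j$ is reached with probability at most $\min(1,2^{j_0-j})$. Steps 2 and 3, if reached, cost $O(L^2)=O(J^8)$. Hence

$$V\le\sum_{j\ge1}K(j+1)\min(1,2^{j_0-j})+O(J^8)\min(1,2^{j_0-J})=O(j_0^8).$$

*Part (c).* When $\varepsilon$ is below a constant depending on $\Theta$, a vector within $\varepsilon$ of $y\in\Theta$ has the same unique best arm as $y$. Therefore

$$\text{each }z\in S\text{ for which }a^*\text{ is not optimal is within }\varepsilon\text{ of some }y\in\Theta\text{ with }a_y^*\ne a^*.\tag{4}$$

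If $B(x)$ is empty, each such $y$ has $y(a^*)\ne x^*$. Then (b) applies with a constant $g$, which proves the last claim.

For the first claim, Step 1, the sampling in Step 2 and wrong commitments together cost $O(\sqrt L)$. The event $\|\hat x-x\|>\delta$ adds $O(\eta L^2)=o(1)$.

So suppose that $\|\hat x-x\|\le\delta$. Then $\hat a=a^*$ and

$$[x(a)-\delta,x(a)+\delta]\subseteq I_a\subseteq[x(a)-3\delta,x(a)+3\delta].$$

Let $n$ attain $c_x(\ell/L)$. Its entries are bounded uniformly in $\ell$, because its cost is at most $c_x(1)$. Fix $\gamma>0$, and put

$$t_{a^*}=\lceil L^2\rceil,\qquad t_a=\lceil(n_a+\gamma)L\rceil\quad(a\ne a^*).$$

These integers lie in the allowed range. We check (3) for a vector $z$ for which $a^*$ is not optimal.

- Suppose that $|z(a^*)-x^*|\ge4\delta$. Pinsker's inequality gives $t_{a^*}d_{a^*}(z(a^*))\ge2\delta^2L^2\ge L$.
- Suppose that $|z(a^*)-x^*|<4\delta$ and $z\notin S$. Some arm $b\ne a^*$ has $z(b)>x^*-4\delta$, so $d_b(z(b))\ge d(x(b),x^*)-o(1)$. By (1) and the slack $\gamma$, we get $t_bd_b(z(b))\ge\ell$.
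- Suppose that $|z(a^*)-x^*|<4\delta$ and $z\in S$. Take $y$ from (4). Since $|y(a^*)-x^*|\le\varepsilon+4\delta$ and $\Theta$ is finite, we have $y(a^*)=x^*$. Thus $y\in B(x)$. Also $d_a(z(a))\ge d(x(a),y(a))-o(1)$ for all $a$. By (2) and the slack $\gamma$, the sum in (3) is at least $L$.

So this allocation is feasible. The estimated gaps are within a factor $1\pm o(1)$ of the true gaps. Hence the allocation chosen in Step 2 has true cost at most $(c_x(\ell/L)+K\gamma+o(1))L$. Verification fails with probability at most $\eta$, so UCB1 contributes $o(1)$. Since $\gamma$ is arbitrary, (c) follows. ∎

### B. Proof of Theorem 2

Fix $u$ and $x$. Let $T_a$ be the expected number of pulls of arm $a$ for user $u$ under $\mu$, given that its type is $x$.

*Lemma 1:* Let $\nu$ be a population with $\nu\ge e^{-b}\mu$ pointwise, where $b\ge0$. Let $z$ be a type of $\nu$ with $z(a_x^*)=x^*$ and $a_z^*\ne a_x^*$. Then

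$$\sum_{a\ne a_x^*}T_a\,d(x(a),z(a))\ge L-bk_u-\ln\big(R_u^\mu+R_u^\nu\big)-C,$$

where $C$ depends only on $\mu$ and $\nu$.

*Proof:* Consider the history up to the last visit of $u$, together with the types of the other users who have appeared in it. Let $P$ be its law when those types are drawn from $\mu$ and $u$ has type $x$. Let $Q$ be its law when those types are still drawn from $\mu$, but $u$ has type $z$.

Only the reward distributions of user $u$ differ. By the chain rule [18, Lemma 15.1], $\mathrm{KL}(P\|Q)$ is the left side of the claimed inequality.

Let $E$ be the event that $a_x^*$ is pulled more than $\tau/2$ times for $u$. Let $\Delta$ be the smallest positive gap of $x$ or $z$. Then

$$R_u^\mu\ge\mu(x)P(E^c)\frac{\Delta\tau}2,\qquad R_u^\nu\ge\nu(z)e^{-bk_u}Q(E)\frac{\Delta\tau}2 .$$

The second inequality holds because each assignment of types to the other $k_u-1$ users is at least $e^{-bk_u}$ times as likely under $\nu$ as under $\mu$.

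The Bretagnolle–Huber inequality [18, Theorem 14.2] states that $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. Combining the three inequalities and taking logarithms proves the lemma. ∎

Uniform goodness gives $\ln(R_u^\mu+R_u^\nu)\le o(L)$ for each fixed admissible $\nu$. We apply the lemma twice.

First take $\nu=\mu$, $b=0$ and $z\in B(x)$. This shows that the vector $(T_a/L)$ satisfies (2) up to $o(1)$.

Next fix $a\ne a_x^*$. Obtain $z$ from $x$ by raising coordinate $a$ to $x^*+\gamma$. For small $\gamma>0$, this is a type outside $\Theta$ whose unique best arm is $a$. Let $\nu$ give mass $\kappa/(N+1)$ to $z$ and mass $e^{-\rho}\mu(y)$ to each $y\in\Theta$. This population is admissible, because

$$e^{-\rho}\mu(y)\ge\frac N{N+1}\cdot\frac\kappa N=\frac\kappa{N+1}.$$

The lemma with $b=\rho$, together with $T_a\ge0$, gives

$$T_a\,d(x(a),x^*+\gamma)\ge(\lambda_u-o(1))L .$$

Since $\gamma$ is arbitrarily small and $\lambda_u\le1$, the vector $(T_a/L)$ satisfies (1) with $\lambda=\lambda_u$, up to $o(1)$.

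There are finitely many constraints, and each has a positive coefficient. Adding $o(1)$ to every entry therefore makes the vector feasible. Hence $R_u(x)=\sum_aT_a\Delta_x(a)\ge(c_x(\lambda_u)-o(1))L$. ∎

### C. Proof of Theorem 3

Generate a probe for every user in advance, whether or not it is used. Given the types, let these probes be independent of the rewards seen by Serve. The pairs (type, probe) are i.i.d., and they define $(S_k,\ell_k)$ for all $k\le M$.

In both orders, probes are completed in order of user index. So user $u$ receives the advice with index $\min(k_u,\sigma)$, where $\sigma$ is the first index of level zero, or $\infty$ if there is none.

Call a probe *accurate* if it is within $\delta$ of its user's type. Distinct types are more than $4\delta$ apart, so each center is within $2\delta$ of at most one type.

*The typical event.* Let $G$ be the event that, for every $k\ge h$, the first $k$ probes include at most $\delta k$ inaccurate ones and more than $\delta k$ accurate ones of each type. Since $\eta\le\delta/2$ and $\mu(x)(1-\eta)\ge2\delta$ for all $x$, Hoeffding's inequality gives

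$$\mathbb P(G^c)\le\sum_{k\ge h}(N+1)e^{-k\delta^2/2}=o(L^{-2}).\tag{5}$$

Suppose that $G$ holds and $k\ge h$. The set $\Theta$ is a feasible set of centers, so $\hat N_k\le N$. Any feasible set of centers covers an accurate probe of each type, so every type is within $2\delta$ of a center. It follows that $\hat N_k=N$, that $\Theta\subseteq S_k$, and that every point of $S_k$ is within $4\delta$ of $\Theta$. Moreover, $\ell_k=(L-k(\rho-\sqrt\delta))_+$.

*Missing a type.* We claim that

$$\sum_{k\ge h}\mathbb E\big[\tau e^{-\ell_k}\mathbf 1\{\Theta\not\subseteq S_k\}\big]=o(1).\tag{6}$$

Fix $k\ge h$ and a proper subset $A\subsetneq\Theta$, and put $j=\max(|A|,1)$. If $A$ is nonempty, then

$$\mu(A)\le1-\frac{\kappa(N-j)}N\le1-\frac\kappa{j+1}=e^{-\rho_j}.$$

The bound $\mu(A)\le e^{-\rho_j}$ also holds when $A$ is empty.

Consider the event $\Theta\cap S_k=A$. On this event $\hat N_k\ge j$. Since $\rho_n$ decreases in $n$ and $\rho_j\ge\rho>\sqrt\delta$, we get

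$$\tau e^{-\ell_k}\le e^{k(\rho_j-\sqrt\delta)}.$$

On the same event, every probe within $\delta$ of a center is inaccurate or has its type in $A$. So at least $(1-\delta)k$ of the first $k$ probes have this property. Each has it independently with probability at most $e^{-\rho_j}+\eta$.

Let $H$ be the binary entropy in nats. Using $\rho_j\le\ln2$, we obtain

$$\mathbb P(\Theta\cap S_k=A)\le e^{kH(\delta)}\big(e^{-\rho_j}+\eta\big)^{(1-\delta)k}\le e^{-k(\rho_j-H(\delta)-\delta-2\eta)}\le e^{-k(\rho_j-\sqrt\delta/2)}.$$

Multiplying the last two bounds and summing over $A$ and $k$ gives at most $2^N\sum_{k\ge h}e^{-k\sqrt\delta/2}=o(1)$. This proves (6).

*The regret of user $u$.* Conditioning on its type $x$ multiplies the bounds (5) and (6) by at most $1/\mu(x)$. By Theorem 1(a), the event $G^c$ therefore contributes $o(1)$ to $R_u(x)$, including the cost of the probe.

On $G$, the probe costs at most $Kh=o(L)$. The user's level $\ell$ satisfies $\ell/L=\lambda_u+o(1)$, uniformly in $u$. Indeed, both $\ell/L$ and $\lambda_u$ vanish for $k_u\ge2L/\rho$, and otherwise they differ by $O(\sqrt\delta+h/L)$.

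Now apply Theorem 1(c) and the Lipschitz continuity of $c_x$. This also covers the case $k_u<h$. There $\ell=L$, so Serve does not depend on $S$, and we may take $S=\Theta$.

In the sequential order, on $G$, a user $u>M^*$ skips the probe and receives level zero. The last claim of Theorem 1(c) completes the proof. ∎

### D. Proofs of the corollaries

*Corollary 1.* Running Serve$(\Theta,0)$ shows that $R^*\le(c(0)+o(1))L$. Apply Lemma 1 with $\nu=\mu$ to an optimal single-user policy. As in Appendix B, this gives the reverse inequality. So $R^*=(c(0)+o(1))L$.

Every policy has $R_u^\mu\ge R^*$, because a decision maker who knows $\mu$ can simulate the other users. Theorem 2 now gives

$$\mathbb E[\mathsf{Reg}]-MR^*\ge\sum_{u\le L/\rho}\big(c(\lambda_u)-c(0)-o(1)\big)L=(\Gamma-o(1))L^2 .$$

Summing Theorem 3 over the users gives both upper bounds. ∎

*Corollary 2.* In Lemma 1, only the users whose observations can influence $u$ need to be included. Theorem 2 therefore holds with $k_u$ replaced by the largest $m_i$ below $u$.

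Put $s_i=\min(1,\rho m_i/L)$, and sum over $u\le2L/\rho$. Up to $o(L^2)$, the regret is at least $2\Gamma L^2$ times

$$\sum_{i=0}^{r-1}(s_{i+1}-s_i)(1-s_i)+(1-s_r)=1-\frac{s_r^2}2+\frac12\sum_{i=0}^{r-1}(s_{i+1}-s_i)^2 .$$

Here the term $1-s_r$ comes from the users between $L/\rho$ and $2L/\rho$. By the Cauchy–Schwarz inequality, the right side is at least $1-\frac12s_r^2(1-1/r)\ge\frac12(1+1/r)$.

For the upper bound, run Taper, but update the advice only after users $m_i=\lceil iM^*/r\rceil$ have left. Appendix C applies with the same replacement of $k_u$, since (5) and (6) cover all indices. The policy is therefore uniformly good on all admissible populations.

On a population with $N$ types and all sets $B(x)$ empty, its regret is at most

$$\frac{M^*}r\sum_{i=0}^{r-1}\Big(1-\frac ir\Big)c(1)L+o(L^2)+O(M)=\Big(1+\frac1r+o(1)\Big)\Gamma L^2 .$$

∎

*Corollary 3.* Here $\lambda_u=(1-s)_++o(1)$ for every user. Multiply the matching bounds of Theorems 2 and 3 by $M$, and use $c(\lambda)=2\rho\Gamma\lambda$. ∎

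### E. Proof of Theorem 4

*The policy.* Users $u=1,2,\dots$ are pilots until the rule below stops. Pilot $u$ pulls each arm $\lceil u^2(L+u)\rceil$ times, which gives an empirical vector $\hat x_u$, and then runs UCB1. If its $\tau$ visits do not suffice for this, then it and all later users run UCB1 instead.

After pilot $u$, look for $N$ vectors among $\{\hat x_v:u/2<v\le u\}$ that are pairwise more than $4/u$ apart. If they exist, choose such a family, and let $S$ be the set of points within $2/u$ of it. In that case, stop if either of the following holds:

- (i) each chosen vector $y$ has an arm $a$ with $\operatorname{dist}(y(a),W_a)\ge3/u$;
- (ii) $u\ge\ln L$.

All later users are handled by Serve$(S,0)$.

*The number of pilots.* Generate $\hat x_v$ for all $v\ge1$ in advance, ignoring the limits $M$ and $\tau$. Let $U$ be the index at which the rule stops. Let $F$ be the event that every $\hat x_v$ is within $1/v$ of its user's type. Then

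$$\mathbb P(F^c)\le\sum_{v\ge1}2Ke^{-2(L+v)}\le K\tau^{-2},$$

so $F^c$ costs $o(1)$ per user.

On $F$, any chosen family comes from $N$ distinct types. Hence $\Theta\subseteq S$, and every point of $S$ is within $4/u$ of $\Theta$.

Let $u_0$ be a sufficiently large constant depending on $\Theta$. On $F$, for $u\ge u_0$, a family exists whenever all types occur among the users in $(u/2,u]$. If all sets $B(x)$ are empty, then (4) shows that this family also satisfies (i). Consequently,

$$\mathbb P(U>u,\ F)\le N\big(1-\min_x\mu(x)\big)^{u/2}.\tag{7}$$

This holds for all $u\ge\ln L$, and for all $u\ge u_0$ when every $B(x)$ is empty.

A pilot lacks enough visits only if $U\ge\tau^{1/4}$. By (7), this event costs $o(1)$ per user.

*The regret.* On $F$, the pilots cost $O(L\,\mathbb E[U^4\mathbf 1_F])$ in total. By (7), this is $O(L\ln^4L)$ in general, and $O(L)$ when every $B(x)$ is empty.

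It remains to bound the regret of the later users on $F$. If $U\ge\ln L$, then Theorem 1(c) applies with $\varepsilon=4/\ln L$.

If $U<\ln L$, then the rule stopped by (i). Each type $x$ then has an arm $a$ with $\operatorname{dist}(x(a),W_a)\ge1/U$. Since $x\in S$, this arm must be $a_x^*$. Theorem 1(b) bounds the regret of each later user by $O(U^{32})$. This is $o(L)$ because $U<\ln L$. By (7), its contribution to the expected regret is $O(1)$ when every $B(x)$ is empty.

Adding these contributions gives both bounds. Each user's expected regret is at most a power of $L$, so the policy is uniformly good on populations with $N$ types. ∎
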